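# Bounded joint travel along smooth paths for polynomial systems with finitely many singular solutions per target, with application to robot arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Solving inverse kinematics at each sample time does not show that an arm with limited joint speeds can follow a path through singular configurations. We study this question for polynomial systems with compact solution set, including redundant ones, assuming that each target has only finitely many singular solutions. We prove that if a sufficiently smooth path can be followed continuously at all, then it can be followed exactly, between the same configurations, with finite joint travel. The bound depends on the path only through one smoothness seminorm, whatever the type and number of singularities encountered. For nonredundant serial arms the finiteness assumption is also necessary, and we determine the required smoothness apart from its endpoint value. The general construction is offline. For planar arms in which no signed sum of link lengths vanishes, no assumption of continuous trackability is needed.

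## 1 Introduction

Trajectory tracking leads to nonlinear systems of the form

$$F(x,\psi(t))=0,\qquad 0\le t\le1, \tag{1}$$

where $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ is polynomial, $m\le n$, and the reference path $\psi$ lies in a compact semialgebraic set $Y$. For a robot, $x$ lists the sines and cosines of the joint angles. Throughout, the solution set

$$V=\{(x,y):y\in Y,\ F(x,y)=0\}$$

is assumed compact. A *motion* along $\psi$ is a continuous solution $x(t)$ of (1), and its *travel* $\ell(x)$ is its length. Let $\sigma(x,y)$ be the $m$-th singular value of $D_xF(x,y)$. A solution is *singular* if $\sigma=0$.

Ibrahim et al. [1] apply self-scaling conjugate gradient methods to a three-link planar arm, solving one problem per sample time. Their last experiment, Problem 5.6, is designed to meet a singularity. Their convergence theorem assumes monotonicity and does not cover the arm, since a monotone map that is periodic in every variable is constant. The experiment also raises a question that precedes the choice of solver: is there a motion through the singularities that joints of limited speed can complete? Near a singularity the required speed can be unbounded, and a smooth path can return there infinitely often.

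Damped least squares [2] limits the speed by leaving the path. Kieffer [3] and Nenchev [4] stay on the path by changing its timing at simple singularities. Lloyd [5] treats nonredundant arms and piecewise analytic paths using Puiseux series. Recent methods use local analysis of the singular set [6] or homotopy continuation [7]. Daniilidis and Drusvyatskiy [8] prove finite length for sweeping processes whose time dependence is itself tame.

For paths of finite smoothness, the closest results concern one equation in one unknown. Ghisi and Gobbino [9] treated radicals. Parusiński and Rainer [10] proved that continuous roots of a monic polynomial of degree $k$ with $C^{k-1,1}$ coefficients lie in $W^{1,p}$ for $p<k/(k-1)$. The coordinates of a real solution of (1) need not satisfy monic equations. Moreover, when $m<n$ a motion can wander arbitrarily within the solution set, so a good one must be selected.

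Our main assumption is the following.

**Assumption A.** For each $y\in Y$, the equation $F(x,y)=0$ has finitely many singular solutions.

This allows infinitely many regular solutions and singularities of any corank. For $s>1$, let $[\psi]_s$ be the Hölder constant of $\psi^{(k)}$ with exponent $s-k$, where $k=\lceil s\rceil-1$. The main results are as follows.

- Under Assumption A there is $\beta\in(0,1]$ such that, for $s>2/\beta$, any motion can be replaced by one with the same endpoints and travel at most $C(1+[\psi]_s^{1/s})$ (Theorem 3.2).
- If each target has finitely many solutions, *every* motion obeys such a bound for $s>1/\alpha$, where $\alpha$ is a Hölder exponent of $V$. For the best exponent, no such bound holds when $s<1/\alpha$ (Theorem 3.1 and Proposition 4.1).
- A nonredundant serial arm follows all continuously trackable $C^\infty$ paths with finite travel, between the same endpoints, if and only if it has no self-motion (Theorem 4.1).
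- A planar arm with no vanishing signed sum of link lengths follows every path in its workspace with $[\psi]_s<\infty$, $s>2$, from every admissible start, with finite travel (Theorem 5.1).

We borrow Yomdin's idea of replacing a smooth map by Taylor polynomials and applying semialgebraic bounds [11], and the use of cell decompositions in motion planning [12]. The additional ingredients are a telescoping estimate for travel and a selection procedure whose algebraic complexity does not grow from scale to scale.

Section 2 constructs the motion and Section 3 bounds its travel. Section 4 examines sharpness, Section 5 treats robot arms, and Section 6 concludes.

## 2 A multiscale correction algorithm

Constants $C,c>0$ depend only on $F$, $V$, $Y$ and $s$, and a *bounded number* means at most such a constant. A semialgebraic set is *simple* if it can be described by a bounded number of polynomials of bounded degree, with arbitrary real coefficients. A function is simple if its graph is. We use three standard facts [13, Chapters 2, 5 and 9].

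**(S1)** A set defined from simple sets by a fixed first-order formula is simple. A simple set has a bounded number of connected components, each simple.

**(S2)** After a bounded number of points are removed, a simple function of one variable is $C^1$ and monotone on each of a bounded number of intervals. A semialgebraic function $\omega\ge0$ with $\omega(0+)=0$ either vanishes near $0$ or satisfies $\omega(\rho)\sim c\rho^\beta$ for some $\beta>0$.

**(S3)** (Hardt's theorem.) Let $X\subset\mathbb R\times\mathbb R^n$ be simple. Apart from a bounded number of *exceptional times*, the time axis splits into open intervals $J$ over which $X$ is homeomorphic to a product $J\times X'$, by a simple map that preserves time. Consequently, each component of $X$ over $J$ has connected time slices. Any two of its points with different times are joined within it by the graph of a simple continuous function.

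The bounds in (S3) follow by applying Hardt's theorem with the coefficients as extra parameters and triangulating the finitely many model fibres.

Cut $[0,1]$ into $\lfloor[\psi]_s^{1/s}\rfloor+1$ equal parts and rescale each to unit length. This reduces our travel bounds to the case

$$[\psi]_s\le1, \tag{2}$$

which we assume in the proofs of Sections 2 and 3. On an interval of length $\delta$, the Taylor polynomial of degree $\lceil s\rceil-1$ then approximates $\psi$ within $\delta^s$. Since $Y$ is bounded, $\psi$ is also $C$-Lipschitz.

Fix $R$ such that $\|x\|<R$ on $V$ and $\|y\|<R$ on $Y$. Fix $L\ge1$ such that $F$ and $D_xF$ are $L$-Lipschitz on $\{\|x\|,\|y\|\le R+1\}$. Then $\sigma$ is $L$-Lipschitz and at most $L$ on this set.

### 2.1 Shortcuts

**Lemma 2.1** Let $U\subset\mathbb R\times\mathbb R^n$ be open and simple. Let $x$ be continuous on a compact interval $I$, and let $Z\subset I$ be closed, with $(t,x(t))\in U$ for $t\in Z$. Then a bounded number of nonoverlapping closed subintervals of positive length cover all but finitely many points of $Z$. On each of them there is a simple continuous function $g$, with graph in $U$, that equals $x$ at both endpoints.

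**Proof:** Take a short closed neighbourhood in $I$ of each exceptional time $\tau\in I$. If $\tau\notin Z$, choose it disjoint from $Z$ and discard it. If $\tau\in Z$, choose it so that the graph of $x$ stays in a ball contained in $U$, and let $g$ be the chord.

The closure of what remains consists of a bounded number of compact intervals $K$, each inside an interval $J$ of (S3). Sort the times in $Z\cap K$ by the component of $U$ over $J$ that contains $(t,x(t))$. This partitions $Z\cap K$ into a bounded number of compact classes.

Start at the first time in $Z\cap K$, and go to the last time in its class. If these times differ, join the two points by (S3). Continue from the first later time in $Z\cap K$, which exists unless we have finished, because the other classes are compact. No class is used twice. ∎

### 2.2 Correction to an exact solution

**Lemma 2.2** Let $0<\rho\le1$ and $\eta=(\rho/(10L))^2$. Suppose $\|g\|<R$, $\|p\|\le R+\eta$ and $\sigma(g,p)>\rho/2$. Let $B$ be the closed ball of radius $\rho/(8L)$ about $0$ in the row space of $A=D_xF(g,p)$. If $\|y-p\|\le2\eta$, then

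$$\|F(g+u,y)-F(g+u',y)\|\ge\frac\rho4\|u-u'\|,\qquad u,u'\in B. \tag{3}$$

If also $\|F(g,y)\|\le3L\eta$, then $F(g+u,y)=0$ for exactly one $u\in B$.

**Proof:** On $B$ we have $\|D_xF(g+u,y)-A\|\le\rho/8+2L\eta\le\rho/4$. The matrix $A$ maps its row space onto $\mathbb R^m$ and expands lengths there by at least $\rho/2$. This gives (3).

It also shows that $u\mapsto u-A^+F(g+u,y)$ is a contraction on $B$ with constant $1/2$. This map moves $0$ by at most $6L\eta/\rho\le\rho/(16L)$, so it maps $B$ into itself. Its fixed point is the required solution. ∎

Let $b$ be a large integer, to be fixed in Section 3, and put

$$\eta_j=b^{-js},\qquad \rho_j=10L\,b^{-js/2},\qquad j\ge0.$$

We require $\rho_1\le1$. The *$j$-th grid* consists of the multiples of $b^{-j}$.

**Algorithm 1: Multiscale correction of a motion**

**Step 1:** Input a motion $x^0$ along $\psi$. Declare $[0,1]$ *pending*, and set $j=1$.

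**Step 2:** Cut the pending intervals at the $j$-th grid. For each resulting interval $I$, let $p$ be the Taylor polynomial of $\psi$ on the grid cell containing $I$.

**Step 3:** Apply Lemma 2.1 to $x^0$ on $I$, with

$$Z=\{t\in I:\sigma(x^0(t),\psi(t))\ge\rho_j\},$$

$$U=\{(t,x):\|x\|<R,\ \|F(x,p(t))\|<2L\eta_j,\ \rho_j/2<\sigma(x,p(t))<2\rho_{j-1}\}.$$

**Step 4:** On each interval supplied by the lemma, replace $x^0(t)$ by $g(t)+u(t)$. Here $u(t)$ is given by Lemma 2.2 with data $g(t)$, $p(t)$, $y=\psi(t)$ and $\rho=\rho_j$. Declare these intervals *finished*.

**Step 5:** The closures of the remaining parts of the intervals $I$ are now the pending intervals. Call the current path $x^j$, increase $j$ by one, and return to Step 2.

Finished intervals are never changed again. In particular, each $U$ is defined without reference to earlier shortcuts, so its complexity is bounded independently of $j$ and $b$.

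## 3 Convergence analysis

We first measure how tightly nearly singular solutions are confined. Let $\kappa\ge0$ be a continuous semialgebraic function on $V$, and put

$$S_\kappa(y_0,\rho)=\{x:\ (x,y)\in V,\ \|y-y_0\|\le\rho,\ \kappa(x,y)\le\rho\ \text{ for some }y\}.$$

The *width* of a set is the supremum of the lengths of intervals contained in its coordinate projections. Let $\omega_\kappa(\rho)$ be the supremum over $y_0$ of the width of $S_\kappa(y_0,\rho)$.

**Lemma 3.1** Suppose that, for each $y$, only finitely many $x$ satisfy $(x,y)\in V$ and $\kappa(x,y)=0$. Then $\omega_\kappa(\rho)\le C\rho^\beta$ for some $\beta\in(0,1]$ and all $\rho>0$.

**Proof:** The function $\omega_\kappa$ is bounded, nondecreasing and semialgebraic. By (S2), it suffices to show that $\omega_\kappa(0+)=0$.

Otherwise there are $\rho_k\to0$, points $y_k$, and intervals of a fixed positive length in one coordinate projection of $S_\kappa(y_k,\rho_k)$. Along a subsequence, $y_k\to y$ and the intervals converge. By compactness, each point of the limit interval is a coordinate of some $x$ with $(x,y)\in V$ and $\kappa(x,y)=0$. There are only finitely many such $x$, a contradiction. ∎

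We write $\alpha$ for an exponent given by $\kappa=0$, which is available when each target has finitely many solutions. We write $\beta$ for an exponent given by $\kappa=\sigma$, which is available under Assumption A.

**Lemma 3.2** Let $x:[0,1]\to\mathbb R^n$ be continuous with $\|x\|\le R$, and let $b\ge2$ and $\mu>1$ be constants. Suppose that, for each $j\ge1$, the interval $[0,1]$ splits into at most $Cb^j$ intervals with the following property. Over each of them, the graph of $x$ lies in a simple set whose time slices have width at most $Cb^{-j\mu}$. Then $x$ is absolutely continuous and $\ell(x)\le C$.

**Proof:** Project onto one coordinate, which we again call $x$, and apply (S3) to each projected set. Between exceptional times, the graph of $x$ stays in one component. The slices of this component are intervals of length at most $Cb^{-j\mu}$. Let $z_j(t)$ be the midpoint of the slice, and put $z_j=x$ at exceptional times and at the partition points. Thus $z_j$ consists of at most $Cb^j$ simple pieces, and

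$$|x-z_j|\le Cb^{-j\mu}. \tag{4}$$

Put $z_0=0$. By (S1) and (S2), the difference $z_{j+1}-z_j$ has at most $Cb^j$ monotone pieces. By (4), its magnitude is at most $Cb^{-j\mu}$. Counting jumps as well, we obtain

$$\operatorname{Var}(z_{j+1}-z_j)\le Cb^{j(1-\mu)}. \tag{5}$$

Hence $x=\sum_j(z_{j+1}-z_j)$ converges in the variation norm, and $\operatorname{Var}(x)\le C$.

Each summand is piecewise $C^1$ and monotone, so its derivative has no singular continuous part. This property passes to limits in the variation norm. Since $x$ is continuous, it is absolutely continuous. ∎

**Theorem 3.1** Let $V$ be any compact semialgebraic set with finitely many points over each $y$, and let $s>1/\alpha$. If $[\psi]_s<\infty$, then every continuous $x$ with $(x(t),\psi(t))\in V$ is absolutely continuous, and

$$\ell(x)\le C\big(1+[\psi]_s^{1/s}\big). \tag{6}$$

If $\alpha<1$ and $[\psi]_s\le1$, then for $v\ge1$,

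$$\operatorname{meas}\{t:\|x'(t)\|>v\}\le Cv^{-(1-1/s)/(1-\alpha)}. \tag{7}$$

**Proof:** Assume (2). On a dyadic interval of length $2^{-j}$ with Taylor polynomial $p$, we have $x(t)\in S_0(p(t),2^{-js})$. These slices form a simple set and have width at most $C2^{-js\alpha}$. Lemma 3.2, with $b=2$ and $\mu=s\alpha$, gives (6).

For (7), consider one coordinate. Its range over $[t,t+h]$ is an interval in a projection of $S_0(\psi(t),Ch)$, so it oscillates there by at most $Ch^\alpha$. Take $h=2^{-js}$ and $v=Mh^{\alpha-1}$, where $M$ is a large constant. By (5),

$$\int|x'-z_j'|\le C2^jh^\alpha,$$

so $|x'-z_j'|>v$ on a set of measure at most $C2^jh$.

Apart from finitely many points, the set where $|z_j'|>v$ consists of at most $C2^j$ intervals on which $z_j$ is $C^1$ and monotone. If one were longer than $h$, then $z_j$ would change by at least $Mh^\alpha$ in time $h$. For large $M$ this contradicts (4) and the oscillation bound for $x$.

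Thus $|x'|>2v$ on a set of measure at most $C2^jh=Ch^{1-1/s}$. Letting $j$ vary gives (7). ∎

For $C^\infty$ paths, (7) gives $x'\in L^p$ for all $p<1/(1-\alpha)$. The example $x^k=t$ shows that this range cannot be enlarged in general. For monic polynomials, [10] also covers the endpoint $s=1/\alpha$, which Theorem 3.1 does not.

We now turn to systems with infinitely many solutions per target.

**Lemma 3.3** Algorithm 1 is well defined, and each $x^j$ is a motion with the endpoints of $x^0$. On intervals pending after stage $j$, we have $x^j=x^0$ and $\sigma(x^0,\psi)\le\rho_j$. On intervals finished at stage $j$, we have $\sigma(x^j,\psi)\le3\rho_{j-1}$. For a suitable constant $b$, the number of finished and pending intervals after stage $j$ is at most $Cb^j$.

**Proof:** The bound on pending intervals holds initially because $\sigma\le L\le\rho_0$. Suppose it holds after stage $j-1$. Since $\|p-\psi\|\le\eta_j$ and $L\eta_j<\rho_j/2$, the graph of $x^0$ over $Z$ lies in $U$. So Lemma 2.1 applies.

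Each shortcut satisfies $\|F(g,\psi)\|\le3L\eta_j$, so Lemma 2.2 also applies. The row space of $D_xF(g(t),p(t))$ varies continuously with $t$. Uniqueness and compactness therefore show that $u$ is continuous. At the endpoints, $g=x^0$ already solves (1), so $u=0$ there. Moreover,

$$\sigma(g+u,\psi)\le2\rho_{j-1}+L(\|u\|+\eta_j)\le3\rho_{j-1}.$$

The new pending intervals have positive length, and all but finitely many of their points lie outside $Z$. By continuity, $\sigma(x^0,\psi)\le\rho_j$ on them.

Finally, the number $n_j$ of intervals satisfies $n_j\le C_1(n_{j-1}+b^j)$, where $C_1\ge1$ does not depend on $b$. If $b\ge2C_1$, induction gives $n_j\le2C_1b^j$. ∎

**Theorem 3.2** Suppose Assumption A holds and $s>2/\beta$. If $[\psi]_s<\infty$ and $x^0$ is any motion along $\psi$, then there is an absolutely continuous motion $x$ along $\psi$ such that

$$x(0)=x^0(0),\qquad x(1)=x^0(1),\qquad \ell(x)\le C\big(1+[\psi]_s^{1/s}\big).$$

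The constant $C$ does not depend on $\psi$ or $x^0$.

**Proof:** Assume (2), and run Algorithm 1 with $b$ as in Lemma 3.3.

*Convergence.* Consider an interval finished at stage $j$, with left endpoint $a$. Its length is at most $b^{-j}$. On it, both $x^{j-1}$ and $x^j$ take values in

$$S_\sigma\big(\psi(a),\,3\rho_{j-1}+Cb^{-j}\big).$$

Both paths are continuous, and they agree at $a$. Lemma 3.1 therefore gives

$$\|x^j-x^{j-1}\|_\infty\le C(\rho_{j-1}+b^{-j})^\beta.$$

These bounds are summable. Hence $x^j$ converges uniformly to a motion $x$ with the required endpoints.

*Travel.* Fix $j\ge1$, and cut all finished and pending intervals after stage $j$ at the $j$-th grid. This gives at most $Cb^j$ intervals. Take one of them, and let $\tilde p$ be the Taylor polynomial on its grid cell.

If the interval is pending, then Lemma 3.3, applied to stage $j$ and all later stages, gives $\sigma(x,\psi)\le3\rho_j$ on it. Thus

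$$x(t)\in S_\sigma(\tilde p(t),3\rho_j).$$

These slices form a simple set and have width at most $C\rho_j^\beta$.

Suppose instead that the interval was finished at stage $i\le j$, with shortcut $g$, polynomial $p$ and balls $B(t)$ from Lemma 2.2. Then

$$x(t)\in\big\{g(t)+u:\ u\in B(t),\ \|F(g(t)+u,\tilde p(t))\|\le L\eta_j\big\}.$$

These slices also form a simple set, with complexity independent of $i$ and $j$. Since $\|\tilde p-p\|\le2\eta_i$, inequality (3) bounds their diameter by

$$8L\eta_j/\rho_i\le8L\eta_j/\rho_j\le\rho_j.$$

In both cases the width is at most $Cb^{-js\beta/2}$. Lemma 3.2, with $\mu=s\beta/2>1$, completes the proof. ∎

**Corollary 3.1** Let $x$ be a motion from Theorem 3.1 or 3.2. For every speed limit $v>0$, it can be executed with speed at most $v$, staying exactly on the path and never more than $\ell(x)/v$ behind schedule.

**Proof:** Reach $x(t)$ at the time $t+v^{-1}\int_0^t\|x'\|$. ∎

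## 4 Test problems and sharpness

We first show that the smoothness threshold of Theorem 3.1 is exact, apart from its endpoint. Suppose some coordinate of $x$ takes infinitely many values on $V$. Then $V$ contains a $C^1$ arc along which this coordinate has nonzero derivative, so $\omega_0(\rho)\ge c\rho$ for small $\rho$. By (S2), $\omega_0(\rho)\sim c\rho^\alpha$ for a unique $\alpha\in(0,1]$.

**Proposition 4.1** Let $V$ be as in Theorem 3.1, with this exponent $\alpha$. If $1<s<1/\alpha$, there are motions of arbitrarily large travel along paths with $[\psi]_s\le C$.

**Proof:** We use the Yomdin–Gromov lemma [14]. For each $k$, a simple subset of a fixed cube is the union of a bounded number of images of open unit cubes under $C^k$ maps, whose derivatives up to order $k$ are bounded by a constant. Take $k=\lceil s\rceil$.

For small $\rho$, choose $y_0$ so that $S_0(y_0,\rho)$ has width at least $c\rho^\alpha$. Apply the lemma to

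$$\{(x,(y-y_0)/\rho):(x,y)\in V,\ \|y-y_0\|\le\rho\}.$$

Some chart contains two points whose $x$-components differ by at least $c\rho^\alpha$. Oscillate sinusoidally along the segment joining their parameters, with frequency $\lambda=\rho^{-1/s}$.

The resulting path satisfies $\|\psi^{(i)}\|\le C\rho\lambda^i$ for $1\le i\le k$, so $[\psi]_s\le C$ by interpolation. The travel is at least $c\rho^{\alpha-1/s}$, which tends to infinity. ∎

Next, let $r:\mathbb T^n\to\mathcal N$ be a trigonometric polynomial map into an $n$-dimensional real algebraic manifold, such as $\mathbb R^n$, or $SE(3)$ when $n=6$. Assume that $Dr$ is invertible somewhere. This describes a nonredundant serial arm with revolute joints. The arm has a *self-motion* if some fibre of $r$ is infinite.

**Theorem 4.1** For such an arm, the following are equivalent.

(a) The arm has no self-motion.

(b) For every motion along a $C^\infty$ path, there is a motion of finite travel along that path with the same endpoints.

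**Proof:** Theorem 3.1, applied to the graph of $r$, shows that (a) implies (b).

Conversely, suppose $r^{-1}(y_0)$ is infinite. Being semialgebraic, it contains a regular analytic arc $a(\xi)$. In local coordinates, $\det Dr$ is analytic and not identically zero. So for a suitable vector $w$,

$$\det Dr(a(\xi)+uw)=u^kG(\xi,u),$$

where $G$ is analytic and $G(\xi_0,0)\ne0$ for some $\xi_0$. For small $\delta>0$, put

$$\theta(t)=a\big(\xi_0+\delta t\sin(1/t)\big)+\delta e^{-1/t}w,\qquad \theta(0)=a(\xi_0).$$

This motion is continuous, has infinite travel, and is nonsingular for $t>0$.

We can write $r(a(\xi)+uw)=y_0+uH(\xi,u)$ with $H$ analytic. The factor $e^{-1/t}$ dominates all powers of $1/t$, so $\psi=r\circ\theta$ is $C^\infty$.

By the inverse function theorem, any motion along $\psi$ that ends at $\theta(1)$ agrees with $\theta$ on $(0,1]$. Hence (b) fails. ∎

Without Assumption A, the following bound for approximate tracking remains.

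**Proposition 4.2** Let $V$ be compact, $s>1$ and $0<\epsilon\le1$. Any motion along $\psi$ can be replaced by a continuous path with the same endpoints, residual $\|F(x,\psi)\|\le\epsilon$, and length at most $C(1+([\psi]_s/\epsilon)^{1/s})$. The exponent $1/s$ cannot be lowered in general.

**Proof:** Choose a grid with Taylor error at most $\eta=\epsilon/(3L)$. On each cell $I$, apply Lemma 2.1 with $Z=I$ and

$$U=\{(t,x):\|x\|<R,\ \|F(x,p(t))\|<2L\eta\}.$$

The shortcuts cover $I$, have residual at most $\epsilon$, and have bounded length by (S2).

For sharpness, take the polar system $x_1(x_2,x_3)=y$, $x_2^2+x_3^2=1$, over the unit disc. Let $\epsilon$ be small, and let $\psi=4\epsilon(\cos\lambda t,\sin\lambda t)$ with $\lambda=\epsilon^{-1/s}$. Then $[\psi]_s\le C$. A residual of at most $\epsilon$ forces $(x_2,x_3)$ to stay near the unit circle and to turn through an angle of at least $\lambda-1$. ∎

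**Remark 4.1** Corollary 3.1 cannot be extended to acceleration limits. Take $x_1=y_1$, $x_2^3=y_2$ and the $C^\infty$ path $\psi(t)=(t,e^{-1/t}\sin(\pi/t))$. Near $t=1/k$, the coordinate $x_1$ is a smooth function of $x_2^3$. Any $C^1$ execution therefore has $\dot x_1=0$ at that point. With bounded acceleration, moving from $x_1=1/(k+1)$ to $x_1=1/k$ takes time at least a constant times $1/k$. The total time is infinite.

## 5 Application

Closed kinematic chains add polynomial equations to (1), and a joint limit $h(x)\ge0$ becomes $h(x)=w^2$ with a new unknown $w$. Theorem 3.2 applies whenever the resulting system satisfies Assumption A. The set $Y$ may be chosen to exclude targets where that assumption fails.

**Remark 5.1** Assumption A is generic among kinematic maps, by the usual transversality count. Consider polynomial maps $\mathbb T^N\to\mathbb R^d$, $N\ge d$, of degree at most $D\ge2d+1$ in the sines and cosines. Their values and first derivatives at $d+1$ distinct points can be prescribed independently. Requiring these points to be singular and to have the same image has codimension

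$$(d+1)(N-d+1)+d^2=(d+1)N+1.$$

This exceeds the dimension of the space of such tuples. So, outside a null set of coefficients, each target has at most $d$ singular solutions. This concerns perturbations of the map, and not merely of link parameters.

Now consider the planar arm of [1], with any number $N\ge2$ of links:

$$r(\phi)=\sum_{i=1}^Nl_i(\cos\phi_i,\sin\phi_i),\qquad \phi_i=\theta_1+\dots+\theta_i.$$

Let $Y=r(\mathbb T^N)$ be its workspace.

**Theorem 5.1** Suppose $\pm l_1\pm\dots\pm l_N\ne0$ for every choice of signs. Let $\psi$ lie in $Y$, and let $r(\phi^0)=\psi(0)$.

(a) If $s>2$ and $[\psi]_s<\infty$, some motion starting at $\phi^0$ has travel at most $C(1+[\psi]_s^{1/s})$.

(b) If $\phi^0$ is nonsingular and $\psi$ extends to a $C^{1,1}$ path in $Y$ on an open interval containing $[0,1]$, then some motion starting at $\phi^0$ is Lipschitz. Thus the path is tracked on schedule with bounded joint speed. This speed may depend on $\psi$ and $\phi^0$.

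(c) For each $s\in(1,2)$, some path in $Y$ with $[\psi]_s<\infty$ admits no motion of finite travel.

**Proof:** *The exponent.* Use the unit link directions $e_i$ as unknowns, with equations $\sum l_ie_i=y$ and $\|e_i\|^2=1$. If $\sigma\le\rho$, there is a unit covector $(\nu,\lambda)$ with $\|l_i\nu+2\lambda_ie_i\|\le\rho$ for all $i$.

For small $\rho$ this forces $\|\nu\|\ge c$ and $e_i=\pm\nu/\|\nu\|+O(\rho)$. No signed sum of lengths vanishes, so $\|y\|\ge c$ and $e_i=\pm y/\|y\|+O(\rho)$. Hence $S_\sigma(y_0,\rho)$ is covered by $2^N$ balls of radius $O(\rho)$. Assumption A holds with $\beta=1$.

*Normal form.* We recall the classical Morse description of the reach [15]. At a singular configuration the links are collinear. Let $w_i=\pm l_i$ be their signed lengths, oriented so that $W=\sum w_i>0$. Under angular perturbations $a_i$, the quadratic part of $\|r\|^2$ is

$$\Big(\sum w_ia_i\Big)^2-W\sum w_ia_i^2.$$

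Factor out rotations by imposing $\sum w_ia_i=0$. The resulting form is nondegenerate. It is definite only if all the $w_i$ are positive or exactly one is. These cases are the global maximum and the global minimum of the reach, respectively. The Morse lemma gives local coordinates $(\arg r,u,v)$ with

$$\|r\|^2-W^2=\|u\|^2-\|v\|^2.$$

*Existence of a motion.* Let $\psi$ be continuous, and suppose the arm is in such a chart at time $t_0$, with coordinates $u_0,v_0$. Put $q(t)=\|\psi(t)\|^2-W^2$ and prescribe $\arg r=\arg\psi$. Let $\hat u,\hat v$ be the directions of $u_0,v_0$, chosen arbitrarily for a zero vector. In the indefinite case, set

$$u=\sqrt{\max(q,0)+e}\;\hat u,\qquad v=\sqrt{\max(-q,0)+e}\;\hat v,$$

where $e(t)=\min(\|u_0\|^2,\|v_0\|^2)+(t-t_0)^2$.

In the definite case only one of $u,v$ is present, and $q$ has the matching sign because $\psi$ lies in $Y$. Give that vector length $\sqrt{|q|}$ and keep its direction.

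Away from the singular set, use smooth local right inverses of $r$ with nonsingular values. By compactness, one of these constructions always works for a time step of fixed length. This gives a motion on $[0,1]$, and Theorem 3.2 proves (a).

*Bounded speed.* In an indefinite chart, the formulas are Lipschitz if $(u_0,v_0)\ne0$. Indeed, near $t_0$ each radicand is either positive or equal to $(t-t_0)^2$, and both are positive afterwards. The step also ends at a nonsingular configuration. So a motion that starts at a nonsingular configuration never reaches an indefinite singularity.

In a definite chart, $\sqrt{|q|}$ is Lipschitz by Glaeser's inequality: the square root of a nonnegative $C^{1,1}$ function on an open interval is locally Lipschitz [9]. There are finitely many steps, which proves (b).

*Sharpness.* Take a radial path at full extension, interrupted by disjoint smooth inward bumps. Let the $k$-th bump have duration $\delta_k=ck^{-2/s}$ and depth $c\delta_k^s$. The durations are summable and $[\psi]_s<\infty$. By the normal form, the $k$-th bump costs travel at least $c\delta_k^{s/2}\ge c/k$. This proves (c). ∎

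Part (b) covers Problem 5.6 of [1] whenever the link lengths satisfy the hypothesis, the curve lies in the workspace, and the start is nonsingular. With three unit links, that curve in fact meets no singularity: it stays within distance $1/2$ of the base, while the singular radii are $1$ and $3$.

## 6 Conclusion

For polynomial systems with compact solution set and finitely many singular solutions per target, a sufficiently smooth path that can be followed continuously can also be followed exactly with uniformly bounded travel. Joints of limited speed can therefore complete it with bounded delay. For nonredundant serial arms, self-motion is the only obstruction.

Algorithm 1 requires the whole path and an initial continuous motion, so it is an existence proof and not a real-time controller. We have not determined the endpoint case $s=1/\alpha$, the optimal smoothness for each redundant system, or a necessary and sufficient condition in the redundant case.
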